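# A Short Proof of Pathwise Convergence of Chen's Identification Algorithms for Hammerstein Systems

Claude

*Autonomous unpublished manuscript*

***Abstract*—We give a short proof of H.-F. Chen's theorems on the strong consistency of recursive estimates for a Hammerstein system with a finite moving average linear part. As in his work, the input is bounded, centered and iid, with a density continuous and positive at the point $u$ of interest. The nonlinearity $f$ is measurable, locally bounded and continuous at $u$. The noise is independent, with bounded second moments and means tending to zero. Recovery of $f(u)$ also requires a nonzero static gain and $Eu_1f(u_1)\neq0$. One convexity inequality, used twice, shows that the truncations stop and that the estimates converge. The only probabilistic limit theorem quoted is Kolmogorov's criterion for series of independent random variables.**

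***Index Terms*—Convex combination, expanding truncations, Hammerstein system, kernel estimate, strong consistency.**

## I. Introduction

A Hammerstein system passes a scalar input $u_k$ through an unknown static map $f(\cdot)$ and then through a linear filter. Here the filter is a moving average of order $r$, and its output is measured with additive noise:

$$v_k=f(u_k),\qquad y_{k+1}=\sum_{j=0}^r d_jv_{k-j},\quad d_0=1,\qquad z_k=y_k+\xi_k. \tag{1}$$

The coefficients $d_j$ and the value $f(u)$ at a given point $u$ are to be found recursively from the data $\{u_k,z_k\}$.

In [5], Greblicki applied stochastic approximation with kernels to Hammerstein systems and obtained mean square convergence, up to unknown constants. In [2], Chen used algorithms with expanding truncations to identify (1) completely and with probability one. His main result is [2, Th. 3], on the estimate of $f(u)$. The method is surveyed in [3]. More general Hammerstein systems and convergence rates, which are not our subject, are treated in [8].

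The proof in [2] quotes a general convergence theorem for truncated stochastic approximation [1, Th. 2.2.1]. To fit that theorem, the random kernel weight is replaced by the limit of its mean. The resulting error contains the current estimate, which is not yet known to be bounded. Controlling it takes a lemma on the iterates near a convergent subsequence, a decomposition into four terms, and seven kinds of almost surely convergent series. In [6], Lelong gives a short self-contained convergence proof for truncated algorithms. It is set up for iid samples and unbiased observations, whereas the kernel observations of (1) are dependent and biased.

Our aim is to remove both the general theorem and the work needed to apply it. We keep the kernel weight inside the step size, so that the noise does not involve the estimate. After the tail of one convergent series is added to the estimate, each update becomes a convex combination. This contracts the distance to any open interval containing the desired limit. If the interval also contains zero, a reset to zero cannot increase that distance, so the truncations need no separate stability analysis.

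The ingredients have earlier sources. The untruncated kernel recursion is due to Révész [10]. For independent samples its strong consistency is studied by Walk [11], and its form as a convex combination appears, for example, in [7]. Products of the same random factors are used over short time intervals in [2, Lemma 1]. Splitting noise into a vanishing part and the terms of a convergent series is the decomposition condition discussed in [12]. Shifting the iterate by the tail of that series is a standard device, used for truncated algorithms in [6]. Our contribution is to combine these into a direct proof of all three theorems of [2]. We know of no earlier proof of them that avoids the general theory.

Section II recalls the algorithms. Section III contains the convergence lemma and treats the linear part, and Section IV treats $f(u)$. Section V gives two examples concerning the hypotheses, and Section VI concludes.

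## II. Estimation Algorithms

Fix $u\in\mathbb R$. Throughout, the inputs $u_1,u_2,\ldots$ are iid and independent of $\{\xi_k\}$, with $|u_k|<c_1$ and $Eu_k=0$. They have a density $p(\cdot)$ which is continuous at $u$ and satisfies $p(u)>0$. The conditions on the system are those of [2].

A1) $f(\cdot)$ is a locally bounded measurable function, and $u$ is a point of continuity of it.

A2) The $\xi_k$ are mutually independent, $\sup_kE\xi_k^2<\infty$, and $E\xi_k\to0$.

A3) The static gain $S\triangleq\sum_{j=0}^rd_j$ is nonzero.

The step sizes $a_k$ and bandwidths $b_k$ are positive numbers with

$$b_k\to0,\qquad \sum_k a_k=\infty,\qquad \sum_k\frac{a_k^2}{b_k}<\infty. \tag{2}$$

*Remark 1:* Condition (2) covers the choice $a_k=1/k$, $b_k=k^{-\delta}$, $0<\delta<1/2$, made in [2]. It also covers all the sequences allowed in [2, Remark 2].

The kernel weight is

$$w_k\triangleq\frac1{b_k}e^{-((u_k-u)/b_k)^2}. \tag{3}$$

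Under A1), it has the classical property (cf. [9])

$$E[w_kg(u_k)]\longrightarrow\sqrt\pi\,p(u)g(u)\qquad\text{for } g=1 \text{ and } g=f. \tag{4}$$

To see this, choose $\eta>0$ such that $gp$ is bounded on $[u-\eta,u+\eta]$. The event $|u_k-u|>\eta$ contributes at most $b_k^{-1}e^{-\eta^2/b_k^2}E|g(u_1)|\to0$ in absolute value. Its complement contributes

$$\int_{|s|\le\eta/b_k}e^{-s^2}g(u+b_ks)\,p(u+b_ks)\,ds,$$

which has the stated limit by dominated convergence.

Let $\{M_j\}_{j\ge0}$ be positive numbers tending to infinity. All the algorithms of [2] have the form

$$\hat x_{k+1}=x_k-a_kW_k(x_k-Y_k), \tag{5}$$

$$x_{k+1}=\begin{cases}\hat x_{k+1},&\text{if }|\hat x_{k+1}|\le M_{\sigma_k},\\ 0,&\text{otherwise,}\end{cases} \tag{6}$$

with an arbitrary initial value. The second case of (6) is called a truncation, and $\sigma_k$ counts the truncations before step $k$. The estimates are obtained from the following choices, each with its own bounds $\{M_j\}$ if desired.

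| Estimate $x_k$ | $W_k$ | $Y_k$ | Equations in [2] |
|---|---|---|---|
| $\theta_k(i)$, $0\le i\le r$ | $1$ | $u_kz_{k+1+i}$ | (6), (7) |
| $\gamma_k$ | $1$ | $z_{k+1}$ | (8), (9) |
| $\mu_k(u)$ | $w_k$ | $z_{k+1}$ | (10), (11) |

All conditions and calculations below concern $k>r$, so the initial state of the filter plays no role.

## III. Strong Consistency for the Linear Part and for $Ev_1$

Put $\rho\triangleq Eu_1v_1$. We begin with the two results needed to remove the offset from $\mu_k(u)$.

*Theorem 1 ([2, Th. 1]):* Under A1) and A2),

$$\theta_k(i)\longrightarrow\rho d_i\quad\text{a.s.},\qquad i=0,1,\ldots,r. \tag{7}$$

*Theorem 2 ([2, Th. 2 and eq. (28)]):* Under A1) and A2),

$$\gamma_k\longrightarrow S\,Ev_1\quad\text{a.s.} \tag{8}$$

If also A3) holds and $\rho\ne0$, then

$$\frac{\theta_k(0)\gamma_k}{\sum_{i=0}^r\theta_k(i)}\longrightarrow Ev_1\quad\text{a.s.} \tag{9}$$

We use *Kolmogorov's criterion* [4, Sec. 5.1]: if $X_k$ are independent, $EX_k=0$ and $\sum_kEX_k^2<\infty$, then $\sum_kX_k$ converges a.s. It is enough to have independence within each residue class of $k$ modulo $r+1$, because the $r+1$ convergent subseries can be added.

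Consider the following conditions on the data in (5).

C1) Within each residue class of $k$ modulo $r+1$, the pairs $(W_k,Y_k)$ are mutually independent.

C2) $\sum_ka_k^2E[W_k^2(1+Y_k^2)]<\infty$.

C3) $EW_k\to h\in(0,\infty)$ and $q_k\triangleq E[W_kY_k]/EW_k\to q\in\mathbb R$.

*Lemma 1:* If $W_k\ge0$ and C1)–C3) hold, then almost surely (5)–(6) makes finitely many truncations and $x_k\to q$.

*Proof:* Discard finitely many indices so that $EW_k>0$, and put $\alpha_k\triangleq a_kW_k$. The terms of the two series

$$\sum_k(\alpha_k-E\alpha_k),\qquad\sum_k\alpha_k(Y_k-q_k) \tag{10}$$

have mean zero. Their variances are summable by C2), since $\{q_k\}$ is bounded. By C1) and Kolmogorov's criterion, both series converge a.s. Since $\sum_kE\alpha_k=\infty$ by (2) and C3), the first gives $\sum_k\alpha_k=\infty$ a.s. Also, C2) gives $\sum_k\alpha_k^2<\infty$, and hence $\alpha_k\to0$, a.s. Fix a sample path with these properties.

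The tail $t_k\triangleq\sum_{j\ge k}\alpha_j(Y_j-q_j)$ tends to zero. Adding $t_{k+1}=t_k-\alpha_k(Y_k-q_k)$ to (5) gives

$$\hat x_{k+1}+t_{k+1}=(1-\alpha_k)(x_k+t_k)+\alpha_k(q_k+t_k). \tag{11}$$

Let $J$ be a bounded open interval containing $q$, and set

$$D_k\triangleq\operatorname{dist}(x_k+t_k,J),\qquad \hat D_k\triangleq\operatorname{dist}(\hat x_k+t_k,J).$$

For large $k$ we have $0\le\alpha_k\le1$ and $q_k+t_k\in J$. The distance to an interval is a convex function, so (11) yields $\hat D_{k+1}\le(1-\alpha_k)D_k\le e^{-\alpha_k}D_k$. As $\sum_k\alpha_k=\infty$, we conclude that

$$D_k\le\hat D_k\ \text{ for all large }k\quad\Longrightarrow\quad\hat D_k\to0. \tag{12}$$

First choose $J$ to contain $0$ as well as $q$. For large $k$, either $x_k=\hat x_k$ and $D_k=\hat D_k$, or $x_k=0$ and $D_k=0$ because $t_k\in J$. Thus (12) applies, and $\{\hat x_k\}$ is bounded. Infinitely many truncations would force $M_{\sigma_k}\to\infty$ with $|\hat x_{k+1}|>M_{\sigma_k}$ infinitely often, which is impossible. Hence there are finitely many, and $x_k=\hat x_k$ for all large $k$.

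Now (12) applies to every $J$, however short. Therefore $x_k+t_k\to q$, and so $x_k\to q$. □

Under A1) and A2), conditions C1) and C2) hold for all three rows of the table.

For C1), note that $(W_k,Y_k)$ is a function of $u_{k+i-r},\ldots,u_{k+i}$ and $\xi_{k+1+i}$, where $i=0$ in the last two rows. These groups of independent variables are disjoint for indices $k$ that differ by at least $r+1$.

For C2), note that $u_k$ and $y_{k+1}$ are bounded by a constant, while the noise is independent of the inputs and has bounded second moments. Hence the conditional expectation of $1+Y_k^2$ given all the inputs is at most a constant $C$. Since $W_k$ is a function of $u_k$ and $0\le W_k\le1/b_k$ for large $k$,

$$E[W_k^2(1+Y_k^2)]\le C\,EW_k^2\le\frac{C\,EW_k}{b_k}=O(1/b_k),$$

where (4) is used in the case $W_k=w_k$. Now C2) follows from (2).

To prove each theorem, it therefore remains only to compute the means in C3).

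*Proof of Theorem 1:* Here $W_k=1$. The variable $u_k$ has mean zero and is independent of $\xi_{k+1+i}$ and of $v_l$ for $l\ne k$. Thus $q_k=E[u_kz_{k+1+i}]=\rho d_i$, and Lemma 1 gives (7). □

*Proof of Theorem 2:* Here $W_k=1$ and $q_k=S\,Ev_1+E\xi_{k+1}\to S\,Ev_1$, so Lemma 1 gives (8). By (7) and (8), the numerator in (9) tends to $\rho S\,Ev_1$ and the denominator to $\rho S\neq0$. □

## IV. Strong Consistency for $f(u)$

We come to the main theorem.

*Theorem 3 ([2, Th. 3]):* Under A1) and A2),

$$\mu_k(u)\longrightarrow f(u)+\sum_{j=1}^rd_j\,Ev_1\quad\text{a.s.} \tag{13}$$

If also A3) holds and $\rho\ne0$, then

$$\mu_k(u)-\gamma_k\,\frac{\sum_{j=1}^r\theta_k(j)}{\sum_{j=0}^r\theta_k(j)}\longrightarrow f(u)\quad\text{a.s.} \tag{14}$$

*Remark 2:* The condition $\rho\ne0$ is not repeated in the statement of [2, Th. 3]. It is imposed in Remark 3 and Theorem 2 of that paper, and the proof of (14) there relies on it. Example 1 below shows that it cannot be omitted.

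*Proof of Theorem 3:* By (4), $Ew_k\to\sqrt\pi\,p(u)>0$. The weight $w_k$ is independent of $v_{k-1},\ldots,v_{k-r}$ and of $\xi_{k+1}$. Hence, by (4) and A2),

$$q_k=\frac{E[w_kz_{k+1}]}{Ew_k}=\frac{E[w_kf(u_k)]}{Ew_k}+\sum_{j=1}^rd_j\,Ev_1+E\xi_{k+1}\longrightarrow f(u)+\sum_{j=1}^rd_j\,Ev_1.$$

Lemma 1 gives (13). If $\rho S\ne0$, then by (7) and (8) the term subtracted in (14) is defined for all large $k$ and tends to

$$S\,Ev_1\cdot\frac{\rho\sum_{j=1}^rd_j}{\rho S}=\sum_{j=1}^rd_j\,Ev_1.$$

This proves (14). □

## V. Examples

The proofs of Theorems 1–3 are complete. The following examples concern only the scope of their hypotheses.

*Example 1 (the case $\rho=0$):* Take $r=1$, and compare the system $f\equiv3$, $d_1=1$ with the system $f\equiv2$, $d_1=2$, under the same input and the same noise obeying A2). Both satisfy A1)–A3), both have $\rho=0$, and both produce $z_k=6+\xi_k$. No estimate based on the data can converge to $f(u)$ for both.

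*Example 2 (other kernels):* It is stated without proof in [2, Remark 1] that one may use $w_k=b_k^{-1}K((u_k-u)/b_k)$ for any $K\in L^1\cap L^2$. Some further condition is needed, since for $K=0$ the estimate ignores the data. We show that Theorem 3 holds for such a $K$ if $\int K>0$ and $p$ is bounded.

A change of variables gives $E|w_k|=O(1)$ and $Ew_k^2=O(1/b_k)$. Dominated convergence gives (4) with $\int K$ in place of $\sqrt\pi$. Thus C1)–C3) hold, and for $K\ge0$ nothing else changes.

If $K$ changes sign, the proof of Lemma 1 is valid through (11), and we only need a substitute for (12). Choose $\kappa>0$ with $\kappa\sup_kE|w_k|<h$, and put $\beta_k\triangleq\alpha_k-\kappa|\alpha_k|$. Then $\liminf_k E\beta_k/a_k>0$, and $\sum_k(\beta_k-E\beta_k)$ converges a.s. by Kolmogorov's criterion. So almost surely $\sum_k\beta_k=\infty$, and $\sum_{j=l}^k\beta_j\ge-1$ whenever $k\ge l$ and $l$ is large.

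Write $\Delta_k\triangleq|x_k+t_k-q|$ and $\hat\Delta_k\triangleq|\hat x_k+t_k-q|$. Suppose $R>0$ satisfies $\Delta_k\le\max\{\hat\Delta_k,R\}$ for all large $k$. Eventually $\alpha_k\le1$ and $|q_k+t_k-q|\le\kappa R$, so (11) gives

$$\hat\Delta_{k+1}\le(1-\alpha_k)\Delta_k+\kappa|\alpha_k|R\le e^{-\beta_k}\max\{\hat\Delta_k,R\}.$$

Iterating from a large $n$ yields

$$\hat\Delta_{k+1}\le\max\Big\{\hat\Delta_n\exp\Big(-\sum_{j=n}^k\beta_j\Big),\ eR\Big\},$$

and hence $\limsup_k\hat\Delta_k\le eR$. The value $R=|q|+1$ is admissible, because $x_k=0$ gives $\Delta_k=|t_k-q|$. So $\{\hat x_k\}$ is bounded and the truncations stop. Every $R>0$ is then admissible, and $x_k\to q$.

## VI. Concluding Remarks

The three consistency theorems of [2] have been derived from the two series (10), the identity (11), and a calculation of means. For the algorithms of Section II, the argument also shows the following.

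i) The assumptions $c_1\ne|u|$ and $a_k/b_k\to0$ in [2], and the monotonicity of $\{M_j\}$, are not needed.

ii) The bounds need not diverge. Taking $J=(-R,R)$ with $R>|q|$ in Lemma 1 gives $\limsup_k|\hat x_k|\le|q|$, so $\liminf_jM_j>|q|$ suffices.

iii) The estimates have the same limits if the truncations are omitted, since the premise of (12) then holds automatically.

The proof uses the fact that (5) is scalar and affine in $x_k$, and it uses the finite order $r$ to obtain C1). It does not replace the general theorem of [1] for nonlinear regression functions.
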